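# Between the Local Minima of NOTEARS Objectives: Swaps, Saddles, and a Sharp Barrier Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous programs for learning directed acyclic graphs (DAGs) have many local minima, and swap-based algorithms jump from one to another. We ask what lies between these minima, and how high a path of DAGs must climb to connect them. For a class of scores that includes least squares, the Gaussian likelihood and the penalized logistic loss, we show that every sublevel set is homotopy equivalent to an explicit subcomplex of the permutohedron. In particular, the lowest route between two orders consists of adjacent swaps. We then prove that no barrier, in any dimension, exceeds the gap between the constrained and unconstrained optimal scores. The same bound holds for every standard acyclicity penalty and every penalty weight. For least squares, any two DAGs can therefore be joined while at most doubling the larger score. The factor 2 is sharp, and approximating the height of the lowest route within any smaller factor is PSPACE-hard. Every finite homotopy type occurs as a sublevel set. Finally, smooth penalties generically have a stationary point near every face solution, together with $2^{\Omega(d^2)}$ saddles near the empty graph.

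## 1 Introduction

We consider the program of Zheng et al. (2018),

$$\min_\Theta\; Q(\Theta)\quad\text{subject to}\quad h(W(\Theta))=0. \tag{1}$$

Here $Q$ is a score, $W(\Theta)$ is a weighted adjacency matrix on $d$ nodes, and $h$ vanishes exactly on acyclic matrices.

The TOPO algorithm of Deng et al. (2023a) minimizes $Q$ for a fixed order of the nodes, swaps two nodes, and solves again. Under suitable conditions every iterate is a local minimum of (1). A swap thus jumps over a part of the landscape that the algorithm never evaluates. This suggests a question:

> *What does a swap jump over? If we had to walk between local minima through feasible points, which route would be lowest, and how high could it be?*

The answer also concerns methods that parametrize DAGs exactly, since any path of parameters gives a path of DAGs. To our knowledge, the saddles separating the minima have been described only for two nodes (Deng et al., 2023b).

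**Contributions.** We answer the question for all $d$.

1. We identify the homotopy type of every sublevel set of (1). It is determined by the optimal scores of orders *with ties*, which are the faces of the permutohedron (Theorem 1). Adjacent swaps give the lowest routes between orders.
2. We bound all barriers by the cost of imposing acyclicity. The bound holds for (1) and for its penalized versions, uniformly in the penalty weight (Theorem 2).
3. We show that the bound is sharp for least squares in every dimension, and that non-adjacent swaps cannot avoid it. We also prove that sublevel sets realize every finite homotopy type, and that 2 is the exact threshold for approximating the height of a route (Theorem 3).
4. We locate the corresponding stationary points of smooth penalties, and show that smoothing creates super-factorially many others (Theorem 4).

All proofs are in the appendices.

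## 2 Related Work

The closest work studies (1) as an optimization problem. Wei et al. (2020) related its KKT conditions to local minimality, and Deng et al. (2023a) used these conditions to choose swaps. For a two-node model with equal noise variances and a large penalty, Deng et al. (2023b) found two minima and one saddle. Rey et al. (2026) showed that, for nonnegative weights and identity noise covariance, the true DAG globally minimizes a population augmented Lagrangian.

A second line of work searches over orders directly (Teyssier and Koller, 2005). Chang and Kim (2025) give a condition under which insertion moves have no strict local optima, and find by enumeration that swaps do have them. Mohammadi et al. (2018) contract edges of the permutohedron according to conditional independences. These papers concern the discrete search space, whereas we study the continuous feasible set.

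We borrow several ideas from other areas. Björner and Welker (1999) proved that the simplicial complex of acyclic digraphs is homotopy equivalent to $S^{d-2}$. Theorem 1 can be viewed as a version of this fact filtered by a score, and it uses the standard correspondence between partial orders and convex cones. The path in Theorem 2 is an analogue of the 2-approximation for set cover reconfiguration by Ito et al. (2011). Our hardness result reduces from the matching lower bound of Hirahara and Ohsaka (2024). Our spheres come from the set systems underlying the oriented matroid ideals of Novik et al. (2002).

## 3 Notation and Background

### 3.1 Models and scores

Write $\Theta=(\Theta_1,\dots,\Theta_d)\in\mathbb R^l$, with $d\ge2$. The parameters $\Theta_j$ of node $j$ consist of a block $\theta_{ij}$ for each $i\ne j$, and possibly others such as an intercept. The edge $i\to j$ is present when $\theta_{ij}\neq0$. Let $\mathcal D$ be the set of parameters whose graph is acyclic.

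**Condition 1.** The score is $Q(\Theta)=\sum_jQ_j(\Theta_j)$, where each $Q_j$ is continuous and each set $\{Q_j\le c\}$ is convex and compact.

Our main example is **least squares**. For a positive definite population or sample covariance $\Sigma$, and a matrix $W$ with zero diagonal,

$$Q(W)=\operatorname{Tr}\big((I-W)^\top\Sigma(I-W)\big). \tag{2}$$

Condition 1 still holds after adding an $\ell_1$ penalty. It also covers the $\ell_1$-penalized logistic loss and penalized basis expansions. The non-convex Gaussian negative log-likelihood is covered because its terms are logarithms of the terms of (2).

We write

$$Q^*=\min_{\mathcal D}Q,\qquad \Delta=Q^*-\min_{\mathbb R^l}Q,\qquad L_c=\{\Theta\in\mathcal D: Q(\Theta)<c\}.$$

Thus $\Delta$ is the cost of imposing acyclicity. If $Q\ge0$, then $\Delta\le Q^*$.

**Definition 1 (Pass height).** For $\Theta,\Theta'\in\mathcal D$, let $m(\Theta,\Theta')$ be the infimum of $\max_tQ(\gamma(t))$ over continuous paths $\gamma$ in $\mathcal D$ from $\Theta$ to $\Theta'$.

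### 3.2 Acyclicity penalties

The three *standard* acyclicity functions of a nonnegative matrix $B$ are

$$\operatorname{Tr}e^B-d,\qquad \operatorname{Tr}(I+B/d)^d-d,\qquad -\log\det(I-B)$$

(Zheng et al., 2018; Yu et al., 2019; Bello et al., 2022). The last is set to $+\infty$ when the spectral radius of $B$ is at least one. Each has the form $h(B)=\sum_{k\ge1}c_k\operatorname{Tr}B^k$, with $c_k\ge0$ and $c_1,\dots,c_d>0$.

The weight of a directed cycle $C$ is $\prod_{(i,j)\in C}\|\theta_{ij}\|$. A *cycle penalty* $p(\Theta)\in[0,\infty]$ is any nondecreasing function of the cycle weights that vanishes on $\mathcal D$.

Closed walks decompose into cycles. Hence $\alpha h+\rho h^2$ is a cycle penalty for all $\alpha,\rho\ge0$, with either $B_{ij}=\|\theta_{ij}\|$ or $B_{ij}=\|\theta_{ij}\|^2$. So is the hard constraint, which equals $+\infty$ outside $\mathcal D$.

### 3.3 Orders with ties

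For a DAG $G$, let $E_G$ be the subspace on which $\theta_{ij}=0$ for all $(i,j)\notin G$. Fix a minimizer $\Theta_G$ of $Q$ on $E_G$. By separability it minimizes each $Q_j$ there. Put

$$q(G)=Q(\Theta_G),\qquad q_j(G)=Q_j(\Theta_G).$$

An *order with ties* is an ordered partition $F=(B_1|\cdots|B_r)$ of the nodes. Node $i$ *precedes* node $j$ if it lies in a strictly earlier block. Let $G_F$ be the DAG of all such pairs. We abbreviate $\Theta_F=\Theta_{G_F}$ and $q(F)=q(G_F)$. For least squares we write $W_F$; it regresses each node on all earlier blocks.

Ordered partitions index the faces of the permutohedron $\Pi$. The face $F$ has dimension $d-r$, and its subfaces are its refinements. Vertices are orders $\pi$, and $\Theta_\pi$ solves the inner problem of TOPO. Edges are swaps of two adjacent nodes.

Refining $F$ cannot increase $q(F)$. The faces with $q(F)<c$ therefore form a subcomplex, which we denote by $\Pi_c$.

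## 4 The Landscape between Local Minima

### 4.1 Sublevel sets and swaps

For least squares, $\mathcal D$ is a union of $d!$ subspaces of dimension $\binom d2$. Their intersections are indexed by all $2^{\Theta(d^2)}$ partial orders. Our first result shows that only orders with ties affect the topology.

**Theorem 1.** *Under Condition 1 there is a piecewise linear map $\Phi:\Pi\to\mathcal D$ that sends the barycenter of each face $F$ to $\Theta_F$. For every $c$, it restricts to a homotopy equivalence $\Pi_c\to L_c$.*

On an edge of $\Pi$, the map $\Phi$ performs a swap continuously. It shrinks the edge between the two nodes to zero, and then grows the reverse edge. A general path of DAGs can reverse many edges simultaneously, but this never lowers the pass.

**Corollary 1.** *For distinct orders $\pi,\pi'$,*

$$m(\Theta_\pi,\Theta_{\pi'})=\min_{(e_1,\dots,e_n)}\ \max_k\ q(e_k),$$

*where the minimum is over edge paths of $\Pi$ from $\pi$ to $\pi'$.*

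Call $\Sigma$ *generic* if the least squares values $q(G)$ are distinct for distinct DAGs $G$.

**Corollary 2.** *Almost every $\Sigma$ is generic. For generic $\Sigma$, the homotopy type of $L_c$ changes exactly at the values $q(F)$. At $q(F)$, one cell of dimension $\dim F$ is attached.*

There are thus $d!$ births of components, $(d-1)\,d!/2$ attachments of one-dimensional cells, and so on. The total is the ordered Bell number $3,13,75,541,\dots$ for $d=2,3,4,5,\dots$. Just below the score of the empty graph, $L_c\simeq S^{d-2}$.

**Example 1.** Deng et al. (2023a) consider $X_1=z_1$, $X_2=X_1+z_2$, $X_3=-0.55X_2+z_3$ with standard Gaussian noise. Here $\Pi$ is a hexagon. Going around it gives the following rounded values of (2).

| Order | 123 | 132 | 312 | 321 | 231 | 213 |
|---|---|---|---|---|---|---|
| Score | 3.00 | 3.07 | 3.18 | 3.35 | 3.50 | 3.50 |
| Edge to the next order | 3.30 | 3.37 | 3.66 | 4.11 | 3.50 | 4.00 |

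Every path of DAGs from the reversed chain to the true chain must climb from $3.35$ to about $3.66$. The set $L_c$ is homotopy equivalent to a circle for $4.105<c\le4.605$, and is contractible above that range.

### 4.2 A bound on all barriers

**Theorem 2.** *Assume Condition 1, and let $p$ be any cycle penalty. For each $\Theta'\in\mathcal D$ there is a homotopy $H_t:\mathbb R^l\to\mathbb R^l$ from the identity to the constant map $\Theta'$ such that, for all $t$, $j$ and $\Theta$,*

$$Q_j(H_t\Theta)\le\max\{Q_j(\Theta),Q_j(\Theta')\},\qquad p(H_t\Theta)\le p(\Theta). \tag{3}$$

*In particular:*

*(a) For every $c$, the set $\{Q+p<c\}$ can be contracted to a global minimizer of (1) inside $\{Q+p<c+\Delta\}$.*

*(b) If all $Q_j\ge0$, then for $\Theta,\Theta'\in\mathcal D$,*

$$\max\{Q(\Theta),Q(\Theta')\}\le m(\Theta,\Theta')\le Q(\Theta)+Q(\Theta').$$

Taking $p$ to be the hard constraint shows that every spurious component, loop or higher-dimensional hole of $L_c$ disappears in $L_{c+\Delta}$.

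**Remark 1.** Poor local minima are relatively shallow. For a nonnegative score, a DAG of score $RQ^*$ is joined to the optimum by a path that raises the score by a fraction of at most $1/R$. In a linear model with coefficient matrix $W^\dagger$ and common noise variance $\sigma^2$, the population score has $Q^*=d\sigma^2$ (Loh and Bühlmann, 2014). Since $\min Q_j=1/(\Sigma^{-1})_{jj}$,

$$\Delta=\sigma^2\sum_j\frac{\|W^\dagger_{j\cdot}\|_2^2}{1+\|W^\dagger_{j\cdot}\|_2^2}<d\sigma^2,$$

however large the edge weights are.

### 4.3 Sharpness and hardness

The next result shows that Theorem 2 cannot be improved, even for the simplest score.

**Theorem 3.** *Consider the least squares score (2), and fix $\varepsilon\in(0,1/2)$.*

*(a) For every nonempty finite simplicial complex $\Gamma$, there are $\Sigma$ and $c$ with $L_c\simeq\Gamma$.*

*(b) For every $k\ge0$, there are $\Sigma$ and levels $c_0\le(1+\varepsilon)Q^*$ and $c_1\ge(2-\varepsilon)Q^*$ such that $L_{c_0}\simeq S^k$ and the inclusion $L_{c_0}\subseteq L_{c_1}$ is a homotopy equivalence.*

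*(c) For every $R>1$, there are $\Sigma$ and an order $\pi$ with $q(\pi)\ge RQ^*$ and the following property. Every sequence of swaps, adjacent or not, from $\pi$ to an order of score below $RQ^*$ visits an order of score at least $q(\pi)+(1-\varepsilon)Q^*$.*

*(d) Given a rational $\Sigma$ and orders $\pi,\pi'$, the pass height $m(W_\pi,W_{\pi'})$ can be approximated within a factor $2$ in polynomial time. Approximating it within $2-\varepsilon$ is PSPACE-hard.*

Parts (a)–(c) and the hardness in (d) come from one construction. Let $\mathcal A$ be a family of nonempty subsets of $[N]$. A *hitting set* is a subset of $[N]$ that meets every member of $\mathcal A$. Let $\mathcal U_s$ be the poset of hitting sets of size at most $s$, ordered by inclusion. We identify a poset with its order complex, whose simplices are its chains.

**Proposition 1.** *Given $\mathcal A$ and a rational $\delta\in(0,1)$, one can construct in polynomial time a rational positive definite $\Sigma$ with the following properties. Certain faces $F$ are called valid, and each valid face is assigned a hitting set $S(F)$.*

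*(i) If $F$ is valid, then $|S(F)|\le q(F)<|S(F)|+\delta$. Otherwise $q(F)\ge N+1$.*

*(ii) Each hitting set $T$ equals $S(\pi_T)$ for an explicit valid order $\pi_T$.*

*(iii) If two valid orders differ by one swap, their hitting sets differ in at most two elements.*

*(iv) For each integer $0\le s\le N$ and each $c\in[s+\delta,s+1]$, the map $S$ is an order-preserving homotopy equivalence from the face poset of $\Pi_c$ to $\mathcal U_s$.*

The construction has one node of variance about one for each element of $[N]$. After the nodes of a hitting set have been placed, auxiliary nodes make all remaining nodes predictable at negligible cost.

### 4.4 Stationary points of smooth penalties

Penalty methods minimize $g_\rho(W)=Q(W)+\rho\,h(W\circ W)$ over matrices with zero diagonal, for increasing $\rho$.

**Theorem 4.** *Let $Q$ be least squares with generic $\Sigma$, let $h$ be standard, and let $\varepsilon>0$. For all sufficiently large $\rho$:*

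*(a) For every face $F$ of $\Pi$, the function $g_\rho$ has a stationary point within distance $\varepsilon$ of $W_F$.*

*(b) The function $g_\rho$ has at least $2^{\lfloor(d-1)^2/4\rfloor}$ stationary points within distance $\varepsilon$ of the empty graph. At each of them the Hessian has a negative eigenvalue.*

The points in (a) are forced by the topology of (1). In contrast, the empty graph accounts for a single cell in Corollary 2, so the multiplicity in (b) is created by the penalty.

### 4.5 Comparison to previous work

The guarantees of Wei et al. (2020) and Deng et al. (2023a) certify that a DAG is a local minimum. Theorems 1 and 2 determine the level at which its basin joins another, and bound that level. Theorem 3(c) shows that the long-range swaps of TOPO can face essentially the full barrier, whatever candidate set is used.

For $d=2$, the permutohedron is a segment. Its three faces correspond to the three stationary points found by Deng et al. (2023b). Theorem 4(a) extends the existence of these points to every $d$, without assuming equal noise variances. Theorem 4(b) shows that the faces account for a vanishing fraction of all stationary points as $d$ grows.

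## 5 Conclusion

Up to homotopy, the landscape of (1) is a permutohedron whose faces carry the optimal scores of orders with ties. Adjacent swaps give its lowest routes. Its barriers are at most $\Delta$, and this is sharp in every dimension.

Two limitations suggest further questions. Condition 1 excludes general neural networks and concave sparsity penalties. Also, the covariances in Proposition 1 are ill-conditioned and are not constructed from equal-variance models. We do not know whether the constant in Theorem 2 can be improved for such models.

# Supplementary Material

## A Topological Tools

We use three standard facts. Throughout, contractible spaces are nonempty.

**Lemma 1** (functorial nerve theorem; see Bauer et al., 2023). *Let the simplicial complexes $X$ and $Y$ be covered by finitely many subcomplexes $X_a$ and $Y_a$. Let $f:X\to Y$ be continuous, with $f(X_a)\subseteq Y_a$. Suppose that for every nonempty index set $I$, the intersections $\bigcap_{a\in I}X_a$ and $\bigcap_{a\in I}Y_a$ are both empty or both contractible. Then $f$ is a homotopy equivalence.*

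**Lemma 2** (Quillen, 1978; see Björner, 1995). *An order-preserving map $f:P\to P'$ of finite posets is a homotopy equivalence if $f^{-1}(P'_{\le y})$ is contractible for every $y\in P'$. The same holds with $\ge$ in place of $\le$.*

The *cells* of a finite arrangement of linear hyperplanes are the nonempty sets on which the signs of the defining linear forms are constant. They are ordered by inclusion of closures.

**Lemma 3.** *Let $C$ be a nonempty intersection of open half-spaces bounded by hyperplanes of the arrangement, where the whole space is allowed. Then the poset of cells contained in $C$ is contractible.*

*Proof.* For a cell $\sigma\subseteq C$, the union of the cells $\tau\ge\sigma$ is an open convex subset of $C$. These sets cover $C$, and any intersection of them is empty or again of this form. The cones $\{\tau:\tau\ge\sigma\}$ cover the order complex with the same intersection pattern. By the nerve theorem, the order complex is homotopy equivalent to the convex set $C$. ∎

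## B Proofs of Technical Results

### B.1 Proof of Theorem 1

For later use, we prove the theorem for every score $Q=\phi(Q_1,\dots,Q_d)$, where $\phi$ is continuous and nondecreasing in each argument. The points $\Theta_G$ minimize each $Q_j$ on $E_G$, so they also minimize this score.

Let $\mathcal G$ be the poset of DAGs ordered by inclusion, and let $\mathcal G_c=\{G:q(G)<c\}$. Define $\Phi$ on the order complex of $\mathcal G$ by sending $G$ to $\Theta_G$ and extending linearly.

The simplex of a chain $G_0\subset\dots\subset G_k$ is mapped into $E_{G_k}\subseteq\mathcal D$. The sublevel sets of $Q_j$ are convex, so on its image

$$Q_j\le\max_i q_j(G_i)=q_j(G_0).$$

Hence $\Phi$ maps $\mathcal G_c$ into $L_c$.

*Step 1: $\Phi:\mathcal G_c\to L_c$ is a homotopy equivalence.* Cover the two spaces by

$$X_\pi=\{G\in\mathcal G_c:G\subseteq G_\pi\},\qquad Y_\pi=E_{G_\pi}\cap\{Q<c\},$$

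where $\pi$ ranges over orders. The open set $\{Q<c\}$ has a triangulation in which its intersections with coordinate subspaces are subcomplexes; one obtains it by subdividing a locally finite decomposition into dyadic cubes. So the $Y_\pi$ are subcomplexes of $L_c$, and $\Phi(X_\pi)\subseteq Y_\pi$.

For a nonempty set $I$ of orders, put $H=\bigcap_{\pi\in I}G_\pi$. The corresponding intersections are

$$\{G\in\mathcal G_c:G\subseteq H\}\qquad\text{and}\qquad E_H\cap\{Q<c\}.$$

If $q(H)\ge c$, both are empty. Otherwise the first has the greatest element $H$, so it is contractible. The second is star-shaped about $\Theta_H$, because on the segment from $\Theta\in E_H$ to $\Theta_H$ every $Q_j$ is at most $Q_j(\Theta)$. Lemma 1 applies.

*Step 2: reduction to orders with ties.* We have $G_F\subseteq G_{F'}$ exactly when $F'$ refines $F$. Hence the order complex of $\mathcal F_c=\{G_F:q(F)<c\}$ is the barycentric subdivision of $\Pi_c$.

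Consider the inclusion $\mathcal F_c\subseteq\mathcal G_c$, and fix $G\in\mathcal G_c$. If $G_F\supseteq G$, then $q(F)\le q(G)<c$. So the fiber above $G$ consists of *all* $F$ with $G_F\supseteq G$.

Ordered partitions index the cells of the arrangement $\{t_i=t_j\}$ in $\mathbb R^d$. The condition $G_F\supseteq G$ says that the cell of $F$ lies in

$$\{t\in\mathbb R^d:t_i<t_j\text{ for all }(i,j)\in G\}.$$

This set is nonempty because $G$ is acyclic. By Lemma 3 the fiber is contractible, and by Lemma 2 the inclusion is a homotopy equivalence. Composing it with the map of Step 1 proves the theorem. ∎

### B.2 Proofs of Corollaries 1 and 2

By Theorem 1, the points $\Theta_\pi$ and $\Theta_{\pi'}$ lie in one path component of $L_c$ exactly when $\pi$ and $\pi'$ lie in one component of $\Pi_c$. The latter holds exactly when some edge path joining them has $q(e)<c$ on every edge. This proves Corollary 1.

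For Corollary 2, each $q(G)$ is a rational function of $\Sigma$. Two distinct DAGs differ on some pair $\{i,j\}$. Choose a positive definite $\Sigma$ with $\Sigma_{ii}\ne\Sigma_{jj}$ whose only nonzero off-diagonal entries are $\Sigma_{ij}=\Sigma_{ji}$. Then $\operatorname{Tr}\Sigma-q(G)$ equals

$$\Sigma_{ij}^2/\Sigma_{ii},\qquad \Sigma_{ij}^2/\Sigma_{jj},\qquad\text{or}\qquad0,$$

according to whether $G$ contains $i\to j$, $j\to i$, or neither. So the rational functions are pairwise distinct, and they coincide only on a null set.

For generic $\Sigma$, the complex $\Pi_c$ gains exactly the cell $F$ as $c$ crosses $q(F)$. This changes its Euler characteristic. At all other levels it is unchanged, and Theorem 1 transfers these statements to $L_c$. ∎

### B.3 Proof of Theorem 2

Relabel the nodes so that $1,\dots,d$ is a topological order of $\Theta'$. The homotopy has $d$ stages. In stage $j$, replace $\Theta_j$ by $(1-s)\Theta_j+s\Theta'_j$ as $s$ goes from $0$ to $1$, and leave the other nodes fixed. The first inequality in (3) follows from the convexity of the sublevel sets of $Q_j$.

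Fix a directed cycle. Let $j$ be its smallest node, and let $i\to j$ be the edge of the cycle entering $j$. Since $i>j$, we have $\theta'_{ij}=0$. Before stage $j$, no edge of the cycle changes. During stage $j$, its weight is multiplied by $1-s$. Afterwards its weight is zero. Thus no cycle weight ever increases, which gives the second inequality in (3).

Finally,

$$\max\{Q_j(\Theta),Q_j(\Theta')\}\le Q_j(\Theta)+Q_j(\Theta')-\min Q_j .$$

Summing over $j$ gives $Q(H_t\Theta)\le Q(\Theta)+Q(\Theta')-\min_{\mathbb R^l} Q$. For (a), take $\Theta'$ to be a global minimizer of (1). For (b), take $p$ to be the hard constraint; the lower bound holds because a path contains its endpoints. ∎

### B.4 Proof of Proposition 1

**Construction.** Put $d=2N+\sum_{A\in\mathcal A}|A|$, $M=\max\{d,\lceil26/\delta\rceil\}$ and $\tau=M^{-7}$. Take independent standard Gaussian variables $\xi_i$ for $i\in[N]$ and $\eta_A$ for $A\in\mathcal A$. Define $d$ nodes by

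$$\begin{aligned}
Y_i&=\xi_i+\tau\zeta &&(i\in[N]),\\
Z_{iA}&=M\xi_i+M^{-1}\eta_A+\tau\zeta &&(i\in A\in\mathcal A),\\
K_i&=M^{-1}\xi_i+M\textstyle\sum_{A}\eta_A+\tau\zeta &&(i\in[N]).
\end{aligned}$$

Each occurrence of $\zeta$ is a new independent standard Gaussian. The covariance $\Sigma$ is rational, has polynomial bit size, and satisfies $\Sigma\succeq\tau^2I$. The *cost* $q_v(F)$ of a node $v$ is its residual variance given the nodes that precede it.

Call $F$ *valid* if both of the following hold.

- **(V1)** Every $Z_{iA}$ is preceded by $Y_i$ or by $K_i$.
- **(V2)** For every $A\in\mathcal A$, every $K_i$ is preceded by some $Z_{i'A}$.

Define $S(F)=\{i:K_i\text{ does not precede }Y_i\}$.

**Invalid faces.** Suppose (V1) fails for some $Z_{iA}$. Among the nodes $Z_{iA'}$ with this $i$, take one in the earliest block. None of its predecessors involves $\xi_i$, so its cost is at least $M^2$.

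Suppose (V2) fails for some $A$. Take a $K$-node in the earliest block containing one. None of its predecessors involves $\eta_A$, so its cost is at least $M^2$. In both cases $q(F)\ge M^2\ge N+1$.

**Valid faces.** Let $F$ be valid. Applying (V2) to an earliest $K$-node gives, for each $A$, an index $i_A\in A$ such that $Z_{i_AA}$ precedes all $K$-nodes. By (V1), so does $Y_{i_A}$. Thus $i_A\in S(F)$, and $S(F)$ is a hitting set.

Let $i\in S(F)$. Then $K_i$ does not precede $Y_i$, and by (V1) neither does any $Z_{iA}$. So $Y_i$ is independent of its predecessors, and its cost is $1+\tau^2$.

We next show that all other nodes cost at most $25/M^2$. Write $\|\cdot\|$ for the $L^2$ norm, and set

$$\hat\eta_A=M(Z_{i_AA}-MY_{i_A}),\qquad R_i=K_i-M\sum_A\hat\eta_A .$$

Then $\|\hat\eta_A-\eta_A\|\le2M^2\tau$. Since $|\mathcal A|\le M$,

$$\|R_i-M^{-1}\xi_i\|\le\tau+2M^4\tau\le3M^{-3}.$$

The variable $R_i$ is $K_i$ minus a combination of its predecessors. It is also available as a regressor to every node that $K_i$ precedes. We obtain the following residuals.

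| Node | Residual | Bound on its norm |
|---|---|---|
| $K_i$ | $R_i$ | $2/M$ |
| $Y_i$, preceded by $K_i$ | $Y_i-MR_i$ | $2/M$ |
| $Z_{iA}$, preceded by $Y_i$ | $Z_{iA}-MY_i$ | $2/M$ |
| $Z_{iA}$, preceded by $K_i$ | $Z_{iA}-M^2R_i$ | $5/M$ |

Therefore $|S(F)|\le q(F)\le|S(F)|+25d/M^2<|S(F)|+\delta$. This proves (i).

**Proof of (ii) and (iii).** For a hitting set $T$, define $\pi_T$ by listing, in turn:

1. the nodes $Y_i$ with $i\in T$;
2. the nodes $Z_{iA}$ with $i\in T$;
3. all $K$-nodes;
4. all remaining nodes.

This order is valid, and $S(\pi_T)=T$. For (iii), a swap can change the relative position of $Y_i$ and $K_i$ only if it moves one of them.

**Proof of (iv).** By (i), the complex $\Pi_c$ consists of the valid faces with $|S(F)|\le s$. Passing to a larger face removes precedences and can only enlarge $S(F)$. So $S$ is order-preserving.

Fix $T\in\mathcal U_s$. By Lemma 2, it suffices to show that

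$$P_T=\{F\text{ valid}:S(F)\subseteq T\}$$

is contractible. Put $b_v=2$ for the nodes $v=Y_i$ with $i\in T$, and $b_v=1/2$ for all other nodes. The cost estimates above give

$$P_T=\{F:q_v(F)<b_v\text{ for all }v\}.$$

Apply Theorem 1, in the form proved in Section B.1, to the score $\max_v(Q_v-b_v)$ at level $0$. It yields

$$P_T\simeq\{W\in\mathcal D:Q_v(W)<b_v\text{ for all }v\}.$$

The right side contains $W_{\pi_T}$. By (3) with the hard constraint, it contracts to $W_{\pi_T}$ within itself. ∎

### B.5 Proof of Theorem 3

In parts (a)–(c) we use Proposition 1 with $\delta=1/2$. The maps $\Phi$ and $S$ do not depend on $c$, so the equivalences $L_c\simeq\Pi_c\simeq\mathcal U_s$ commute with the inclusions between levels.

**(a)** Let $\Gamma$ have vertex set $[N]$, and let $\mathcal A$ be its family of non-faces. A set is a hitting set exactly when its complement is a face of $\Gamma$, possibly empty. So $\mathcal U_{N-1}$ is the poset of nonempty faces with the order reversed. Hence $L_{N-1/2}\simeq\Gamma$.

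**(b)** Take $r\geq k+1$ vectors $a_1,\dots,a_r\in\mathbb R^{k+1}$, any $k+1$ of which are linearly independent. Use the ground set $[r]\times\{\pm1\}$, so that $N=2r$. For $x\ne0$, let

$$T(x)=\{(i,\sigma):\sigma\langle a_i,x\rangle\ge0\}.$$

Then $r\le|T(x)|\le r+k$, with $|T(x)|=r$ for almost every $x$.

Let $\mathcal U$ be the family of sets that contain some $T(x)$. It is closed under taking supersets. It is therefore the family of hitting sets of $\mathcal A=\{\text{complements of sets not in }\mathcal U\}$.

The nonzero cells of the arrangement $\{a_i^\perp\}$ give a regular cell decomposition of $S^k$. Order these cells by reverse inclusion of closures. For $r+k\le s\le2r-1$, the map $x\mapsto T(x)$ is an order-preserving map from this poset to $\mathcal U_s$.

Each $T\in\mathcal U_s$ omits at least one element. The fiber below $T$ therefore consists of the cells contained in

$$\{x:\sigma\langle a_i,x\rangle<0\text{ for all }(i,\sigma)\notin T\}.$$

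This set is nonempty because $T\in\mathcal U$. Lemmas 2 and 3 show that $S^k\to\mathcal U_s$ is a homotopy equivalence for each such $s$. Hence so is the inclusion $\mathcal U_{r+k}\subseteq\mathcal U_{2r-1}$.

Take $c_0=r+k+1$ and $c_1=2r$. Since $r\le Q^*<r+1/2$, the claim follows for large $r$.

**(c)** Let the ground set be the disjoint union of $T$ and $T'$, where $|T'|=r$ and $|T|=\lceil R(r+1)\rceil$. Let $\mathcal A$ consist of all pairs with one element in each. The hitting sets are exactly the sets containing $T$ or $T'$. For $\pi=\pi_T$,

$$Q^*<r+1,\qquad RQ^*\le|T|\le q(\pi)<|T|+1.$$

Consider a sequence of swaps from $\pi$ to an order of score below $RQ^*$. If it visits an invalid order, its score there exceeds $|T|+r$.

Otherwise, the final hitting set has fewer than $|T|$ elements. So some swap leads from an order whose hitting set contains $T$ to one whose hitting set does not. The latter set contains $T'$. By Proposition 1(iii), the former has at least $|T|+r-2$ elements.

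In both cases the sequence reaches a score above $q(\pi)+r-3$. This is at least $q(\pi)+(1-\varepsilon)Q^*$ for large $r$.

**(d)** Theorem 2(b) shows that $q(\pi)+q(\pi')$ is a 2-approximation.

For hardness, take a nonempty family $\mathcal A$ and two hitting sets $T,T'$. Let $s^*\ge1$ be the least $s$ such that $T$ can be changed into $T'$ by single insertions and deletions, through hitting sets of size at most $s$. Hirahara and Ohsaka (2024) proved, in the equivalent language of set covers, that approximating $s^*$ within any constant factor below $2$ is PSPACE-hard.

Supersets of hitting sets are hitting sets. So $s^*$ is also the least $s$ for which $T$ and $T'$ lie in one component of $\mathcal U_s$. By Proposition 1 and Theorem 1, the points $W_{\pi_T}$ and $W_{\pi_{T'}}$ are joined by a path in $L_{s^*+\delta}$ and by none in $L_{s^*}$. Thus

$$s^*\le m(W_{\pi_T},W_{\pi_{T'}})\le(1+\delta)s^*.$$

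Choosing $\delta$ with $(2-\varepsilon)(1+\delta)<2$ completes the reduction. ∎

### B.6 Proof of Theorem 4

**(a)** Fix $F$. Choose $\delta>0$ so that $q(F)$ is the only value $q(G)$ in $[q(F)-2\delta,\,q(F)+3\delta]$. Put $a=q(F)-2\delta$ and $b=q(F)+2\delta$. Let $A_c=\{g_\rho\le c\}$, which is compact. We first show that $g_\rho$ has a critical value in $[a,b]$ for all large $\rho$.

Define

$$\lambda(W)=\max_{\text{cycles }C}\ \min_{(i,j)\in C}|W_{ij}|,$$

and let $r(W)$ be obtained by soft-thresholding every entry of $W$ at $\lambda(W)$. This removes an edge from every cycle and fixes every DAG. So $r$ is a continuous retraction onto $\mathcal D$.

On $A_b$ we have $Q\le b$ and $h\le b/\rho$. Hence $\lambda\to0$ uniformly on $A_b$ as $\rho\to\infty$. For large $\rho$ and $c\in\{a,b\}$, we obtain maps

$$L_c\hookrightarrow A_c\xrightarrow{\;r\;}L_{c+\delta}.$$

Their composition is the inclusion, which is a homotopy equivalence by Theorem 1. They also commute with the inclusions from level $a$ to level $b$. In homology, the map $H_*(L_a)\to H_*(L_b)$ is therefore a retract of the map $H_*(A_a)\to H_*(A_b)$.

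Suppose $g_\rho$ had no critical value in $[a,b]$. Then $A_a$ would be a deformation retract of $A_b$ (Milnor, 1963, Theorem 3.1). A retract of an isomorphism is an isomorphism, so $L_a$ and $L_b$ would have the same homology. This contradicts Corollary 2, since their Euler characteristics differ.

Let $W_\rho$ be a stationary point with value in $[a,b]$. These points are bounded. It remains to show that every limit point $\bar W$ as $\rho\to\infty$ equals $W_F$. Since $h\to0$, the support $G$ of $\bar W$ is acyclic.

Put $B=W_\rho\circ W_\rho$. Stationarity gives

$$f_{ij}:=-(W_\rho)_{ij}\,\partial_{ij}Q(W_\rho)=2\rho B_{ij}\sum_kkc_k(B^{k-1})_{ji}\ge0 .$$

Both $\sum_jf_{ij}$ and $\sum_jf_{ji}$ equal $2\rho\sum_kkc_k(B^k)_{ii}$, so $f$ is a nonnegative circulation. Its limit along the subsequence is a nonnegative circulation supported on the DAG $G$, and hence is zero.

It follows that $\partial_{ij}Q(\bar W)=0$ for $(i,j)\in G$. So $\bar W$ is the unique minimizer of $Q$ on $E_G$. Moreover $\rho h\le\sum_{ij}f_{ij}\to0$, so $q(G)=\lim g_\rho(W_\rho)\in[a,b]$. Genericity gives $G=G_F$, and thus $\bar W=W_F$.

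**(b)** Genericity implies $\Sigma_{ij}\ne0$ for all $i\ne j$. Near the origin, the stationarity equations are

$$\rho^{-1}\big(\Sigma_{ij}+O(\|W\|)\big)=W_{ij}\Big(2c_2W_{ji}^2+3c_3\sum_kW_{jk}^2W_{ki}^2+O(\|W\|^6)\Big). \tag{4}$$

Single out a node $o$, and split the others into sets $I$ and $J$ with $|I||J|=\lfloor(d-1)^2/4\rfloor$. For any $E\subseteq I\times J$, let $D_E$ be the union of the directed triangles $o\to i\to j\to o$ over $(i,j)\in E$. This digraph has no 2-cycles and no other directed triangles. We construct one stationary point for each $E$.

Set $\rho=t^{-15}$ and substitute

$$W_{ij}=\begin{cases}t^3y_{ij}&\text{if }(i,j)\in D_E,\\ t^9y_{ij}&\text{if }(j,i)\in D_E,\\ t^5y_{ij}&\text{otherwise.}\end{cases}$$

After division by $t^{15}$, the system (4) is analytic in $(t,y)$ near $t=0$. At $t=0$ it becomes

$$\Sigma_{ij}=3c_3\,y_{ij}\sum_{k:\,(j,k),(k,i)\in D_E}y_{jk}^2y_{ki}^2\qquad\text{for }(i,j)\in D_E, \tag{5}$$

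$$\Sigma_{ij}=2c_2\,y_{ij}y_{ji}^2\qquad\text{for }(i,j)\notin D_E. \tag{6}$$

We show that this system has a solution with nonzero entries and nonsingular Jacobian. Give each $y_{ij}$ the sign of $\Sigma_{ij}$.

For (5), put $\gamma_{ij}=|\Sigma_{ij}|/(3c_3)$. For the nodes incident to $E$, write $|y_{oi}|=e^{\alpha_i}$ and $|y_{jo}|=e^{\beta_j}$. The equation for $(i,j)\in E$ is linear in $y_{ij}$, with nonzero coefficient, and gives

$$|y_{ij}|=\gamma_{ij}e^{-2\alpha_i-2\beta_j}.$$

After this substitution, the remaining equations are, up to nonzero factors, $\nabla\Psi=0$ for

$$\Psi(\alpha,\beta)=\sum_i\gamma_{oi}e^{\alpha_i}+\sum_j\gamma_{jo}e^{\beta_j}+\frac12\sum_{(i,j)\in E}\gamma_{ij}^2e^{-2\alpha_i-2\beta_j}.$$

This function is coercive and has a positive definite Hessian. So (5) has a nonsingular solution.

If $(j,i)\in D_E$, then (6) determines $y_{ij}$ by a linear equation with nonzero coefficient. For each remaining pair $\{i,j\}$, the two equations (6) are linear in $(\log|y_{ij}|,\log|y_{ji}|)$, with the invertible matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. The full Jacobian is thus block triangular and nonsingular.

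By the implicit function theorem, the solution persists for small $t>0$. It gives a stationary point that tends to $0$. The entries of order $t^3$ identify $D_E$, so the $2^{|I||J|}$ points are distinct.

Finally, consider the curve $W_{ij}(s)=e^{s(i-j)}W_{ij}$ through one of these points. It preserves every cycle weight, and hence $h$. The second derivative of $g_\rho$ along the curve at $s=0$ is

$$-2\sum_{i\ne j}(i-j)^2\,\Sigma_{ij}W_{ij}+O(\|W\|^2).$$

This is negative for small $t$, because $\Sigma_{ij}W_{ij}=|\Sigma_{ij}||W_{ij}|$ for all $i\ne j$. At a stationary point it equals the Hessian evaluated on the tangent vector. So the Hessian has a negative eigenvalue. ∎
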